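\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sM}{\mathsf M}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ep}{\epsilon}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Relative Score PCA Stalls on Generic\\ Analytic Perturbations of the Planar Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Gaussianization approximates an unnormalized density by a sequence of mean-field variational inference (MFVI) steps in rotated coordinates. Chen and Liu prove a stationarity guarantee for random and greedy rotations, and recommend a cheap informed rule, relative score PCA. We show that the guarantee does not extend to this rule when the MFVI steps and score moments are exact. In the plane, every PCA rotation after the first is by $45^\circ$ unless the PCA matrix vanishes. Consider planar targets $p\propto e^{tu}\gamma$, where $\gamma$ is the standard Gaussian, $u$ is Baire-generic in a space of bounded analytic functions, and $t$ is small and outside a countable set. We prove that the matrix never vanishes and that the KL error converges to $\frac12t^2\|\Pi u\|^2+O(t^{9/4})>0$, where $\Pi$ is an explicit projection.

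Consequently, there are strongly log-concave targets with condition number arbitrarily close to one on which a single good rotation removes $99\%$ of the error, while any number of PCA steps removes at most $1\%$. Products of planar targets retain an error of order $d$ in dimension $d$. For every finite $M$, we also construct such a well-conditioned planar target on which maximizing the projected Fisher information up to Hermite degree $M$ fails.
\end{abstract}

\section{Introduction}

A transport map from a Gaussian to a target distribution provides independent samples together with their density. Expressive maps are usually compositions of many layers, and training these layers jointly is costly. It is therefore attractive to fit one simple layer at a time. Such a procedure is most useful if accuracy can always be improved by appending layers.

Chen and Liu \cite{CL} propose a procedure of this kind for unnormalized densities. Each layer solves a mean-field variational inference (MFVI) problem in a rotated coordinate system. They prove that, under random or greedy rotations, the improvement still available to MFVI tends to zero, and that only the standard Gaussian admits no improvement. Greedy rotations are impractical and random ones ignore the target. Their method of choice is therefore a third rule, \emph{relative score PCA}, which maximizes the lowest rotation-dependent term in a Hermite expansion of the projected Fisher information. They offer two safeguards for it: a fallback such as a random rotation when the PCA matrix vanishes, and the use of higher Hermite terms. Their guarantee does not cover this rule. \emph{Can it be extended to relative score PCA, or to some higher truncation of the expansion?}

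We answer both parts in the negative, for exact MFVI steps and exact score moments. The obstruction is produced by the algorithm itself. An MFVI step sets the diagonal of the PCA matrix to zero, and a nonzero symmetric $2\times2$ matrix with zero diagonal has eigenvectors $(1,\pm1)$. In the plane, the rule therefore stops responding to the target after one step and alternates between two coordinate systems.

This observation alone does not prove failure. Compositions of nonlinear maps in two coordinate systems are much richer than their linearization, the iteration runs forever, and the fallback might intervene. Our main work is to control the nonlinear iteration for all time and to show that the fallback is generically never used.

Our results are the following.
\begin{enumerate}
\item For small perturbations of the planar Gaussian in a generic analytic direction, and for all but countably many amplitudes, relative score PCA has a unique choice at every step and stalls at a positive KL error. We compute this error to leading order (Theorem~\ref{thm:main}).
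\item The error that remains can be almost all of the initial error, even when one well-chosen rotation would remove almost all of it. For products of planar targets it can be proportional to the dimension (Corollaries~\ref{cor:gap} and~\ref{cor:dim}).
\item Every finite truncation of the projected Fisher information fails on some planar target with condition number arbitrarily close to one, although its maximizer is unique at every step (Theorem~\ref{thm:trunc}).
\end{enumerate}

Section~\ref{sec:back} recalls the algorithm and discusses earlier work. Section~\ref{sec:lock} analyzes the alternating iteration. Section~\ref{sec:pca} treats relative score PCA, Section~\ref{sec:trunc} treats higher truncations, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Iterative Gaussianization and score-based rotations}\label{sec:back}

Let $\gamma$ be the standard Gaussian distribution and $\varphi$ its one-dimensional density. We write $\E$ for expectation under $\gamma$ and $\|\cdot\|$ for the $L^2(\gamma)$ norm. A target is written $p\propto e^r\gamma$ with $\E r=0$, so that $\kl{\gamma}{p}=\log\E e^r$.

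\subsection{Rotated MFVI}

A \emph{frame} $R=(R_1,\dots,R_d)$ is an orthonormal basis, up to order and signs. Put $p^{(0)}=p$. Step $k$ chooses a frame and finds the diffeomorphism $F_k$, coordinatewise and increasing in that frame, that minimizes $\kl{F_k\#\gamma}{p^{(k-1)}}$. It then sets
\[
p^{(k)}=F_k^{-1}\#p^{(k-1)}\propto e^{r_k}\gamma,\qquad q^{(k)}=(F_1\circ\dots\circ F_k)\#\gamma .
\]
This is Algorithm 1 of \cite{CL}, expressed in fixed coordinates. The error $\kl{q^{(k)}}{p}=\kl{\gamma}{p^{(k)}}$ is nonincreasing in $k$. If $F_k$ acts by $x_i\mapsto x_i+v_i(x_i)$ in its frame, then
\begin{equation}\label{eq:update}
r_k=r_{k-1}\circ F_k+\ell_k+\mathrm{const},\qquad
\ell_k=\sum_i\big(\log(1+v_i')-x_iv_i-\tfrac12v_i^2\big).
\end{equation}

For a mean-zero function $r$, let $\sP^Rr=\sum_i\E[r\mid R_i\cdot x]$. This is the orthogonal projection onto the functions that are \emph{additive} in $R$. Write $\sP_k$ for the projection belonging to step $k$. The mean-field optimality condition is
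\begin{equation}\label{eq:opt}
\sP_kr_k=0 .
\end{equation}
Finally, let $\bar\Delta(p)$ be the expected decrease of $\kl{\gamma}{p}$ in one step with a Haar-random frame. For Haar rotations, the stationarity guarantee of \cite[Section 3]{CL} is that $\bar\Delta(p^{(k)})\to0$.

\subsection{Rotation rules}

Let $\He_m$ be the monic Hermite polynomials. For a unit vector $\theta$, define the degree-$m$ \emph{symbol} of $r$ by $r^{[m]}(\theta)=\E[r\,\He_m(\theta\cdot x)]/m!$. In the plane, if $r=\sum c_{ab}\He_a(x_1)\He_b(x_2)$, then
\[
r^{[m]}(z)=\sum_{a+b=m}c_{ab}z_1^az_2^b .
\]
The expansion of the projected Fisher information \cite{Lacker} found in \cite[Section 5]{CL} has the rotation-dependent terms
\[
I^{(m)}(R)=m\,m!\sum_ir^{[m]}(R_i)^2,\qquad m\ge2 .
\]
The \emph{degree-$M$ rule} chooses a frame that maximizes $I_{\le M}=\sum_{m=2}^MI^{(m)}$ for the current target. We say that it \emph{ties} if this frame is not unique. The degree-$2$ rule is exact relative score PCA: it diagonalizes $H=\E[x\,\nabla r(x)^\top]$. Our examples never tie, so they do not depend on any tie-breaking convention or on the fallback for $H=0$.

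\subsection{Related work}

\paragraph{Gaussianization with PCA rotations}
Gaussianization began as a method of density estimation \cite{CG}. In that setting, Laparra, Camps-Valls and Malo \cite{LCM} note that covariance PCA can get stuck at a non-Gaussian law with Gaussian marginals and identity covariance. They regard this as a singular case and suggest random rotations as a check. Its analogue here is $H=0$, and our failure occurs without this degeneracy. Proposition~\ref{prop:lock} is the counterpart of the familiar fact that a $2\times2$ correlation matrix has eigenvectors $(1,\pm1)$. Our theorems concern the variational algorithm only.

\paragraph{Rates and obstructions}
Draxler et al.\ \cite{Dr} show that random rotations need a number of layers linear in the dimension on Gaussian data, and \cite{CL} gives a contraction rate for Gaussian targets. Rates for the related slice-matching scheme are studied in \cite{TBN}. Sheng, Wu and Gonz\'alez-Sanz \cite{SWG} prove mode collapse of MFVI for separated mixtures and propose optimizing a single rotation. The obstruction below is different: it persists at infinite depth for strongly log-concave targets.

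\paragraph{Alternating projections}
The linearization of our iteration is von Neumann's method of alternating projections \cite{vN}. Its use in tomography, and the existence of functions invisible from finitely many directions, are classical \cite{SSW,HS}. For the nonlinear problem we use Stein's equation \cite{Stein}, a weighted Pinsker inequality \cite{BV}, and shrinking complex domains, a device from KAM theory \cite{Arnold}.

\section{Locking and the alternating scheme}\label{sec:lock}

From now on $d=2$, except in Corollary~\ref{cor:dim}.

\subsection{The rotation is forced}

\begin{prop}[Locking]\label{prop:lock}
Let $r\in L^2(\gamma)$ have mean zero and satisfy $\sP^Rr=0$. Let $x_1,x_2$ be coordinates in $R$. If $c=\E[r\,x_1x_2]\ne0$, then $I_{\le2}$ and $I_{\le3}$ are both uniquely maximized by the frame at $45^\circ$ to $R$.
\end{prop}
\begin{proof}
All symbols vanish on both axes. Hence $r^{[2]}=cz_1z_2$ and $r^{[3]}=z_1z_2(az_1+bz_2)$ for some $a,b$. The frame at angle $\alpha$ to $R$ has $I^{(2)}=2c^2\sin^22\alpha$ and $I^{(3)}=\frac92(a^2+b^2)\sin^22\alpha$.
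\end{proof}

In view of \eqref{eq:opt}, we study the \emph{alternating scheme}, in which the first frame is given and every later frame is at $45^\circ$ to its predecessor. Thus $\sP_{k+2}=\sP_k$. Let $\Pi$ be the orthogonal projection onto the mean-zero functions annihilated by both $\sP_1$ and $\sP_2$. In the coordinates of either frame, a function lies in the range of $\Pi$ exactly when all its symbols are divisible by
\[
z_1z_2(z_1^2-z_2^2).
\]
In each degree $m\ge4$, the range of $\Pi$ therefore contains $m-3$ of the $m+1$ dimensions. For mean-zero $u$, put
\[
u_0=u,\qquad u_k=(I-\sP_k)u_{k-1}.
\]
Alternating orthogonal projections converge strongly to the projection onto the intersection of their ranges \cite{vN}, so $u_k\to\Pi u$.

\subsection{Linearization at all depths}

Let $\B$ be the Banach space of bounded holomorphic functions on
\[
\{z\in\mathbb C^2:|\im z|<(1+|\re z|)/4\}
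\]
that are real on $\R^2$ and have Gaussian mean zero, with the supremum norm $\|\cdot\|_\B$. This space is rotation invariant. After centering, it contains $P(x)e^{-a|x|^2}$ for every real polynomial $P$ and every $a>0$. It is therefore dense in the mean-zero parts of $L^2(\gamma)$ and of the Sobolev space $H^1(\gamma)$. For $\|u\|_\B\le1$, put
\[
p_{t,u}\propto e^{tu}\gamma .
\]
By Cauchy's estimate, the eigenvalues of $-\nabla^2\log p_{t,u}$ lie in $[1-Ct,1+Ct]$.

\begin{thm}[Uniform linearization]\label{thm:lin}
There are absolute constants $t_0,C>0$ with the following property. Let $\|u\|_\B\le1$ and $0<t\le t_0$, and run the alternating scheme on $p_{t,u}$ from any first frame. Then every MFVI step has a unique minimizer. There is $r_\infty\in L^2(\gamma)$ such that, for all $k\ge0$,
\[
\|r_k-r_\infty\|\le Ct\,2^{-k/3},\qquad \|r_k-tu_k\|\le Ct^{5/4},
\]
\[
\Big|\kl{q^{(k)}}{p_{t,u}}-\frac{t^2}2\|u_k\|^2\Big|\le Ct^{9/4},\qquad
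\bar\Delta(p^{(k)})\ge\frac{t^2}2\int\|\sP^Ru_k\|^2\,dR-Ct^{9/4},
\]
where $dR$ is Haar probability measure.
\end{thm}

The proof is in Appendix~\ref{app:lin}. Its difficulty lies in the tails. Informally, an update $g(x_1)+g(x_2)$ with $g$ even is followed by one whose profile at large $w$ is about $-2g(w/\sqrt2)$. This transformation preserves the size of $g''$. The updates thus decay on bounded sets, but they also form an undamped wave at distance about $2^{k/2}$. An estimate that lost a factor $1+O(t)$ per step would eventually lose control of this wave. We avoid the loss by showing that successive tail updates are inverse to each other, up to scaling and a summable error.

\section{Failure of relative score PCA}\label{sec:pca}

\subsection{Generic perturbations}

Below, $\Pi$ refers to the first frame that the rule selects for $p_{t,u}$. This frame does not depend on $t$. A set is \emph{residual} if it contains a countable intersection of dense open sets.

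\begin{thm}[Generic stalling]\label{thm:main}
Let $M\in\{2,3\}$. There is a residual set $\mathcal G_M\subset\B$, invariant under positive scaling, such that the following holds for every $u\in\mathcal G_M$ with $\|u\|_\B\le1$. We have $\Pi u\ne0$. For all $t\in(0,t_0)$ outside a countable set, the degree-$M$ rule never ties on $p_{t,u}$, and
\[
\lim_{k\to\infty}\kl{q^{(k)}}{p_{t,u}}=\frac{t^2}2\|\Pi u\|^2+O(t^{9/4})
\]
with an absolute implied constant. If in addition $t$ is below a positive threshold depending on $u$, then this limit is positive and $\liminf_k\bar\Delta(p^{(k)})>0$.
\end{thm}

Thus the iteration stalls although a random rotation would still make progress. The proofs for this section are in Appendix~\ref{app:pca}.

\subsection{The size of the gap}

Call $p$ \emph{$\eta$-conditioned} if $(1-\eta)I\preceq-\nabla^2\log p\preceq(1+\eta)I$ everywhere.

\begin{cor}[One rotation against infinitely many]\label{cor:gap}
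For every $\eta\in(0,1)$ there is an $\eta$-conditioned planar target $p\neq\gamma$ on which exact relative score PCA never ties and
\[
\kl{q^{(k)}}{p}\ge(1-\eta)\,\kl{\gamma}{p}\quad\text{for all }k,
\]
whereas one MFVI step in a suitable frame has error at most $\eta\,\kl{\gamma}{p}$.
\end{cor}

Chen and Liu show that one PCA step is exact for a rotated product of one-dimensional factors when $H$ has simple spectrum. With two-dimensional factors, no number of steps need suffice.

\begin{cor}[Higher dimensions]\label{cor:dim}
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for each $d\ge2$, some $\eta$-conditioned product $p$ of factors of dimension at most two has the following property. Under exact relative score PCA with all $d$ eigenvectors, $H$ has simple spectrum at every step, and $\kl{q^{(k)}}{p}\ge c_\eta d$ for all $k$.
\end{cor}

\subsection{Estimated score moments}

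In practice $H$ is replaced by a symmetrized Monte Carlo average. Sampling noise perturbs the frame, and we do not claim that the noisy iteration stalls forever. It does, however, admit no convergence rate that is uniform in the sample size.

\begin{cor}\label{cor:mc}
Fix a target from Theorem~\ref{thm:main} with $M=2$, no ties, and limiting error $L>0$. Use exact MFVI steps, but estimate $H$ at each step from $N$ fresh Gaussian samples. The number of steps needed to reach error $L/2$ tends to infinity in probability as $N\to\infty$.
\end{cor}

\section{Higher-degree rules}\label{sec:trunc}

For $M\ge4$ the optimality condition no longer forces the next frame. Locking can nevertheless be sustained forever.

\begin{thm}[Every finite truncation fails]\label{thm:trunc}
For every integer $M\ge2$ and every $\eta\in(0,1)$, there is an $\eta$-conditioned planar target $p$ on which the degree-$M$ rule never ties, and
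\[
\lim_{k\to\infty}\kl{q^{(k)}}{p}>0,\qquad\liminf_{k\to\infty}\bar\Delta(p^{(k)})>0 .
\]
\end{thm}

The proof, in Appendix~\ref{app:trunc}, tunes a target with the symmetries of the square so that $r_\infty$ is nonzero but has no component of degree at most $M$. The rule then sees only $r_k-r_\infty$. This difference is dominated by a quartic that always points to the other frame.

\section{Conclusions}\label{sec:conc}

With exact computation, the stationarity guarantee for iterative Gaussianization does not extend to any finite truncation of the projected Fisher information. For relative score PCA in the plane, failure occurs along generic analytic directions at the Gaussian. Testing whether $H=0$ does not detect it. This suggests inserting random rotations on a fixed schedule, since the telescoping argument of \cite{CL} applies to those steps.

Our genericity result is planar and perturbative, and our examples in higher dimensions are products. We leave open the behavior for generic targets when $d\ge3$, and the long-run behavior at a fixed Monte Carlo sample size.

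\appendix

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Put $\ep=t^{1/4}$, $\delta=t^{1/3}$, $\omega=2^{1/100}$ and $\br z=\max(1,|z|)$. The constants $c,C$ and all implied constants are absolute, and $t_0$ is chosen last. Holomorphic functions in this appendix are real at real points.

Let $\theta_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ for $j\in\mathbb Z/8\mathbb Z$. By rotation invariance, we may assume that frame $k$ consists of the $\theta_j$ with $j\equiv k\pmod2$. For any such $j$, write $F_k=\mathrm{id}+V_k$ with
\[
V_k(z)=v_{k,j}(\theta_j\cdot z)\,\theta_j+v_{k,j+2}(\theta_{j+2}\cdot z)\,\theta_{j+2},\qquad v_{k,j+4}(w)=-v_{k,j}(-w),
\]
and put $f_{k,j}(w)=w+v_{k,j}(w)$. The dot product is bilinear.

\subsection{Domains and operators}

For $s\ge0$, let $\sigma_s=\omega^{-2s}/10$ and
\[
S_s=\{w\in\mathbb C:|\im w|<\sigma_s(\omega^s+|\re w|)\},\qquad
D_s=\{z\in\mathbb C^2:\theta_j\cdot z\in S_s\text{ for all }j\}.
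\]
For $s<0$ put $S_s=S_0$ and $D_s=D_0$. These sets decrease with $s$ and are star-shaped about $0$. The left and right halves of $S_s$ are convex. Any two points of $S_s$ are joined in $S_s$ by a path of length at most $C$ times their distance. For $s,h,x\ge0$,
\begin{equation}\label{eq:shrink}
\sigma_{s+h}(\omega^{s+h}+x)\le\omega^{-h}\sigma_s(\omega^s+x).
\end{equation}
This has two consequences.
\begin{itemize}
\item[(D1)] The disc of radius $c\omega^{-2s}\br w$ about any $w\in S_{s+1/5}$ lies in $S_s$. Cauchy's estimate therefore costs a factor $C\omega^{2s}/\br w$ per derivative.
\item[(D2)] Call a holomorphic $v$ \emph{small} if $|v(0)|+\sup|v'|\le C\ep$. If $v$ is small on $S_{s+1/5}$, then $w+v(w)\in S_s$ there. Indeed, $|v(w)|\le C\ep\br w$ and $|\im v(w)|\le C\ep|\im w|$.
\end{itemize}

For $w\in S_s$, the slopes $\vartheta$ with $|\vartheta|<\sigma_s$ and $|\im w-\vartheta\re w|<\sigma_s\omega^s$ form a nonempty open interval. For such a slope, $w\theta_j+\zeta\theta_{j+2}\in D_s$ for every $\zeta\in(1+i\vartheta)\R$. If $\phi$ is holomorphic with polynomial growth on $D_s$, then
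\[
P_j\phi(w)=\int_{(1+i\vartheta)\R}\phi(w\theta_j+\zeta\theta_{j+2})\,\varphi(\zeta)\,d\zeta
\]
is independent of $\vartheta$ by Cauchy's theorem. It is the holomorphic extension of $\E[\phi\mid\theta_j\cdot x=w]$ to $S_s$. All integrals in $\zeta$ below use these contours, on which $|\varphi(\zeta)|\le Ce^{-0.4|\zeta|^2}$.

On the domain under discussion, put
\[
|h|_\mu=\sup\frac{|h(w)|}{\br w^\mu},\qquad [v]_\mu=\sup\frac{\br w|v(w)|+|v'(w)|}{\br w^\mu},\qquad \bar h=h-\E h .
\]
Let $v=\sS h$ be the solution with polynomial growth of Stein's equation $wv-v'=\bar h$. For $\re w\ge0$ it is
\[
\sS h(w)=\int_0^\infty\bar h(w+y)\,e^{-wy-y^2/2}\,dy,
\]
and there is a symmetric formula for $\re w\le0$. For $x\ge0$ we have $\int_0^\infty y^ae^{-xy-y^2/2}dy\le C_a\br x^{-1-a}$. The formula, its derivative and the equation therefore give
\begin{equation}\label{eq:stein}
[\sS h]_\mu\le C|h|_\mu\quad(\mu=0,1,3),\qquad |\sS h(0)|+\sup|(\sS h)'|\le C|h'|_1 .
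\end{equation}
These bounds hold on every $S_s$ and on every strip $|\im w|<\tau\le1$.

\subsection{One MFVI step}

\begin{lem}\label{lem:step}
Let $r$ be holomorphic on $D_s$, with $\E r=0$ and $|\nabla r(z)|\le\ep\br z$. In either frame, MFVI has a unique minimizer. Its marginals $q_j$ extend holomorphically to $S_s$, with $|q_j(\zeta)|\le Ce^{-|\zeta|^2/4}$. Its displacements $v_j$ extend to small functions on $S_{s+1/5}$. On that domain,
\begin{equation}\label{eq:mf}
\int r\big(f_j(w)\theta_j+\zeta\theta_{j+2}\big)q_{j+2}(\zeta)\,d\zeta=\tfrac12f_j(w)^2-\tfrac12w^2+O(1),
\end{equation}
and, with $\beta=\max_j|P_jr|_3$ taken over the frame and on $S_s$,
\begin{equation}\label{eq:linstep}
[v_j]_3\le C\beta,\qquad |wv_j-v_j'-P_jr|_3\le C\ep\beta .
\end{equation}
\end{lem}

\begin{proof}
\emph{Marginals.} Consider pairs $(g_j,g_{j+2})$ of holomorphic functions on $S_s$ with $g(0)=0$ and $|g'|_1\le C_1\ep$. Put $g_{j+4}(w)=g_j(-w)$ and $q_j=e^{g_j}\varphi/\E e^{g_j}$. Replace each $g_j$ by
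\[
w\mapsto\int\big(r(w\theta_j+\zeta\theta_{j+2})-r(\zeta\theta_{j+2})\big)q_{j+2}(\zeta)\,d\zeta .
\]
For a large absolute $C_1$ and small $\ep$, this maps the set of pairs to itself. The set is convex, it is compact for locally uniform convergence by Montel's theorem, and the map is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point.

\emph{Maps.} Apply the same theorem on $S_{s+1/5}$ to the set $\{|v(0)|+\sup|v'|\le C_2\ep\}$ and the map
\[
v\mapsto\sS\big(g_j(w+v)-\tfrac12v^2+\log(1+v')-v'\big).
\]
The map is defined by (D2). It preserves the set when $C_2$ is a large multiple of $C_1$: apply the second bound of \eqref{eq:stein} to the first two terms, and the bound with $\mu=0$ to the rest. A fixed point satisfies
\[
g_j\circ f_j-\tfrac12f_j^2+\log f_j'=-\tfrac12w^2+\mathrm{const},
\]
and evaluation at $0$ shows that the constant is $O(1)$. Hence $f_j$ pushes $\varphi$ to $q_j$, and \eqref{eq:mf} holds. Up to a constant, the updated log-ratio $r^+$ is $(r-g_j-g_{j+2})\circ F$. It has zero additive part, and $|r^+|\le C\ep\br x^2$ on $\R^2$.

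\emph{Global optimality.} Only these last two properties are needed. Let $\pi_1\otimes\pi_2$ be a product law at finite divergence from $p^+\propto e^{r^+}\gamma$. It has finite second moments, so $K_i=\kl{\pi_i}{\varphi}<\infty$, and
\[
\kl{\pi_1\otimes\pi_2}{p^+}-\kl{\gamma}{p^+}=K_1+K_2-\int r^+\,d(\pi_1-\varphi)\otimes(\pi_2-\varphi).
\]
The weighted Pinsker inequality \cite[Theorem 2.1]{BV} states that, for $\phi\ge0$,
\[
\int\phi\,d|\pi_i-\varphi|\le\big(\tfrac32+\log\E e^{2\phi}\big)\big(\sqrt{K_i}+\tfrac12K_i\big).
\]
Take $\phi=\br x^2/8$, and also use $\int d|\pi_i-\varphi|\le2\min(1,\sqrt{K_i})$. Since $|r^+|\le C\ep(\br{x_1}^2+\br{x_2}^2)$, the integral of $r^+$ is at most $C\ep(K_1+K_2)$. So $\gamma$ is the unique mean-field minimizer for $p^+$. Equivalently, $F\#\gamma$ is the unique minimizer of the original problem.

\emph{Estimates.} We have $|q_j-\varphi|\le C|\bar g_j|_3\,e^{-|\zeta|^2/4}$ and
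\[
|r(w\theta_j+\zeta\theta_{j+2})-r(w\theta_j)|\le C\ep\br w\br\zeta^2 .
\]
As $q_{j+2}-\varphi$ has integral zero, it follows that $|\bar g_j-P_jr|_3\le C\ep|\bar g_{j+2}|_3$. The equation for $v_j$ reads $v_j=\sS(g_j+E)$ with $|E|_3\le C\ep[v_j]_3$. All these norms are finite, so absorbing the small terms and using \eqref{eq:stein} proves \eqref{eq:linstep}.
\end{proof}

\subsection{The induction}

For $a\in\mathbb C^4$, let $\dev(a)$ be its Euclidean distance to the constant vectors. We regard $v_k=(v_{k,j})_{j\equiv k}$ as such a vector. The map
\begin{equation}\label{eq:avg}
a\mapsto\big((a_{j-1}+a_{j+1})/\sqrt2\big)_j
\end{equation}
sends constants to constants and has singular values $1,1,0$ on their orthogonal complement. It therefore does not increase $\dev$. Put
\[
U_k(z)=\tfrac12z\cdot z-r_k(z),\qquad d_k=\sup_{S_{k-4/5}}\dev(v_k),
\]
with the conventions $v_0=v_{-1}=0$ and $r_{-1}=r_0$. We prove by induction that $r_k$ is holomorphic on $D_k$ and that, for $z\in D_k$,
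\begin{align}
&|\nabla r_k(z)|\le\ep\br z,\tag{I1}\\
&|\theta_j\cdot\nabla U_k(z)|\le2\omega^k(\omega^k+|\theta_j\cdot z|)\quad\text{for all }j,\tag{I2}\\
&d_k\le\omega^k,\qquad z+\lambda V_k(z)\in D_{k-1}\quad\text{for }0\le\lambda\le1.\tag{I3}
\end{align}
Cauchy's estimate gives $|\nabla r_0|\le Ct$ on $D_0$, so these hold for $k=0$. Let $k\ge1$ and assume them for all smaller indices. By Lemma~\ref{lem:step}, $v_i$ is small on $S_{i-4/5}$ for $i\le k$. Each estimate below is derived from (I1)--(I3), or by solving a recursion from its initial index. It therefore holds at all earlier indices with the same absolute constant.

\paragraph{Step 1: decay with a cubic weight.}
Let $G_i=\sP_ir_{i-1}$ and $\beta_i=\max_{j\equiv i}|P_jr_{i-1}|_3$, taken on $S_{i-1}$. For $1\le i<k$, equations \eqref{eq:update} and \eqref{eq:linstep}, with (I1) and (I3), give
\begin{equation}\label{eq:bulk}
r_i=r_{i-1}-G_i+O(\ep\beta_i\br z^3)\quad\text{on }D_i .
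\end{equation}
In particular $\beta_1,\beta_2\le Ct$. For $2\le i<k$ we have $\sP_{i+1}r_{i-1}=0$, so
\[
G_{i+1}=-\sP_{i+1}G_i+E_{i+1}.
\]
Here $E_{i+1}$ is additive in frame $i+1$, and its centered profiles have $|\cdot|_3$-norm at most $C\ep\beta_i$. Set $E_2=G_2$.

Linear functions and $|x|^2-2$ are additive in both frames. By \eqref{eq:opt}, the $G_i$ and $E_i$ with $i\ge2$ are orthogonal to them. The quadratic part of $E_i$ is thus a multiple of $x_1^2-x_2^2$ in frame $i$, and $\sP_{i+1}$ annihilates it. Hence, for $n\ge1$, each profile of $\sP_{i+n}\cdots\sP_{i+1}E_i$ is a sum of $2^n$ terms
\[
\sM_\rho h(w)=\int h\big(\rho w+\sqrt{1-\rho^2}\,\zeta\big)\varphi(\zeta)\,d\zeta,\qquad\rho=2^{-n/2},
\]
where $h$ is a profile of $E_i$, possibly reflected, with its Hermite components of degree at most two removed.

We claim that $|\sM_\rho h|_3\le C\rho^3|h|_3$. For $|w|\ge1/\rho$, this follows from $|\sM_\rho h(w)|\le C|h|_3\br{\rho w}^3$. Differentiating the Gaussian kernel three times gives
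\[
|(\sM_\rho h)'''(w)|\le C\rho^3|h|_3\br{\rho w}^3 .
\]
The function $\sM_\rho h$ and its first two derivatives have Gaussian mean zero, so their values at $0$ are $O(\rho^3|h|_3)$. Taylor's formula now proves the claim for $|w|\le1/\rho$.

Since $2^n\rho^3=2^{-n/2}$, we obtain $\beta_k\le Ct2^{-k/2}+C\ep\sum_{i<k}2^{-(k-i)/2}\beta_i$. For small $\ep$ this yields
\begin{equation}\label{eq:decay}
\beta_k\le Ct\,2^{-k/3},\qquad |v_{k,j}(w)|\le Ct\,2^{-k/3}\br w^2\quad\text{on }S_{k-4/5}.
\end{equation}

\paragraph{Step 2: a recursion for the tails.}
Fix $j\equiv k$ and $w\in S_{k-4/5}$, and put $y=f_{k,j}(w)\in S_{k-1}$. For $i<k$, (I2) shows that $r_i$ changes by $O(\omega^{2k}\br\zeta^2)$ between the points with parameters $0$ and $\zeta$ of an integration contour. Thus \eqref{eq:mf} and \eqref{eq:update} give
\[
\tfrac12w^2=U_{k-1}(y\theta_j)+O(\omega^{2k})=U_{k-2}\big(F_{k-1}(y\theta_j)\big)+O(\omega^{2k}).
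\]
Write $v_\pm=v_{k-1,j\pm1}(y/\sqrt2)$. Then
\[
F_{k-1}(y\theta_j)=\xi\theta_j+\nu\theta_{j+2},\qquad \xi=y+\frac{v_++v_-}{\sqrt2},\qquad \nu=\frac{v_+-v_-}{\sqrt2},
\]
and $|\nu|\le d_{k-1}\le\omega^k$.

The points $\xi\theta_j+\lambda\nu\theta_{j+2}$ with $0\le\lambda\le1$ lie in $D_{k-2}$. Indeed, their products with $\theta_j$ and $\theta_{j+2}$ lie in $S_{k-2}$ by (I3). Their products with $\theta_{j\pm1}$ equal $y/\sqrt2$ plus a convex combination of $v_+$ and $v_-$, so (D2) applies. By (I2), removing $\nu$ changes $U_{k-2}$ by $O(\omega^{3k})$.

Moreover, $r_{k-2}(\xi\theta_j)=O(\omega^{2k})$. For $k\le2$ this holds because $r_0$ is bounded. For $k\ge3$ it follows from $P_jr_{k-2}=0$ and the contour estimate above. Hence $\xi^2-w^2=O(\omega^{3k})$. Since also $|\xi-w|\le C\ep\br w$, the function
\begin{equation}\label{eq:tail}
e_{k,j}(w):=\xi-w=v_{k,j}(w)+\frac{v_{k-1,j-1}+v_{k-1,j+1}}{\sqrt2}\Big(\frac{f_{k,j}(w)}{\sqrt2}\Big)
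\end{equation}
is $O(\omega^{3k}/\br w)$. By \eqref{eq:decay} it is also $O(t2^{-k/3}\br w^2)$. The geometric mean of these bounds with weights $2/3$ and $1/3$ is $O(\delta2^{-k/9}\omega^{2k})$. As $\omega^4<2^{1/9}$, (D1) gives
\begin{equation}\label{eq:err}
|e_{k,j}|\le C\delta\ \text{ on }S_{k-4/5},\qquad \br w|e_{k,j}'(w)|\le C\delta\ \text{ on }S_{k-3/5}.
\end{equation}

In the four equations \eqref{eq:tail}, replace the arguments $f_{k,j}(w)$ by any one of them. This costs $C\ep\dev(v_k(w))$. Using \eqref{eq:avg} and absorbing this cost pointwise, we find $d_k\le(1+C\ep)d_{k-1}+C\delta$. Taking $1+C\ep\le\sqrt\omega$ gives
\begin{equation}\label{eq:d}
d_k\le C\delta\omega^k .
\end{equation}

\paragraph{Step 3: the wave.}
By \eqref{eq:d}, the index $j$ may be ignored up to errors $O(\delta\omega^k)$. Equation \eqref{eq:tail} then says
\[
f_{k-1}\big(f_k(w)/\sqrt2\big)=w/\sqrt2+O(\delta\omega^k).
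\]
For $k\ge2$, apply the same identity with index $k-1$ at the point $f_k(w)/\sqrt2$. Since $f_{k-2}$ is Lipschitz, we get $f_{k-2}(w/2)=f_k(w)/2+O(\delta\omega^k)$. Thus
\[
\chi_{k,j}(w):=v_{k,j}(w)-2v_{k-2,j}(w/2)=O(\delta\omega^k).
\]
For $k=1$ this is just \eqref{eq:err}. Together with \eqref{eq:decay}, it gives $|\chi_{k,j}|\le C\delta\omega^k\min(1,X)$, where $X=2^{-k/3}\br w^2$. Define
\[
b_k(w)=\min\big\{(2^{-k/2}\br w)^{1/4},\ (2^{-k/2}\br w)^{-1/4}\big\}.
\]
Then $\min(1,X)\le\min(X^{5/8},X^{3/8})\le2^{-k/12}\br w\,b_k(w)$. Since $2^{-1/12}\omega^5=2^{-1/30}$, (D1) gives
\[
|\chi_{k,j}^{(n)}(w)|\le C\delta\,2^{-k/30}\,b_k(w)\br w^{1-n}\qquad(n=0,1,2,\ w\in S_{k-3/5}).
\]

Let $N_k$ be the supremum of $|v_{k,j}^{(n)}(w)|/(b_k(w)\br w^{1-n})$ over the same range and over $j$. For $|w|\le2$ this ratio is at most $Ct$, by \eqref{eq:decay} and (D1). For $|w|\ge2$ we have exactly $b_{k-2}(w/2)=b_k(w)$ and $\br{w/2}=\br w/2$. Hence
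\[
N_k\le\max\big(Ct,\ N_{k-2}+C\delta2^{-k/30}\big).
\]
The coefficient of $N_{k-2}$ is one and the errors are summable. Therefore
\begin{equation}\label{eq:wave}
|v_{k,j}^{(n)}(w)|\le C\delta\,b_k(w)\br w^{1-n}\qquad(n=0,1,2,\ w\in S_{k-3/5}).
\end{equation}

\paragraph{Step 4: asymmetry of the derivatives.}
Let $d_k'=\sup_{S_{k-3/5}}\br w\dev(v_k'(w))$. Differentiating \eqref{eq:tail} gives
\[
v_{k,j}'(w)=e_{k,j}'(w)-\tfrac12\big(v_{k-1,j-1}'+v_{k-1,j+1}'\big)\big(f_{k,j}(w)/\sqrt2\big)\,f_{k,j}'(w).
\]
Let $|w|\ge2$. The four arguments lie in one half of $S_{k-1}$ and have modulus $(1+O(\ep))|w|/\sqrt2$. Replacing them by a common one costs $C\delta d_k/|w|$, by \eqref{eq:wave}. Replacing the four factors $f_{k,j}'$ by a common one costs $C\ep\dev(v_k'(w))$. By \eqref{eq:avg}, the resulting main term has $\dev$ at most $(1+C\ep)d_{k-1}'/|w|$. For $|w|\le2$, use \eqref{eq:wave} directly. Hence $d_k'\le(1+C\ep)d_{k-1}'+C\delta\omega^k$, and
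\begin{equation}\label{eq:dp}
d_k'\le C\delta\omega^k .
\end{equation}

\paragraph{Step 5: proof of (I2) and (I3).}
Let $z\in D_k$, let $\theta=\theta_j$ for any $j$, and put $A=\omega^k+|\theta\cdot z|$. We claim that
\begin{equation}\label{eq:tangent}
|\theta\cdot V_k(z)|\le C\delta A,\qquad|\im(\theta\cdot V_k(z))|\le C\delta\sigma_kA .
\end{equation}
For $j\equiv k$ this follows from \eqref{eq:wave}. Otherwise, let $z_1,z_2$ be the coordinates along $\theta_{j+1},\theta_{j+3}$, and let $v_1,v_2$ be the corresponding displacements of step $k$. Then $\sqrt2\,\theta\cdot z=z_1-z_2$ and $\sqrt2\,\theta\cdot V_k=v_1(z_1)-v_2(z_2)$. In this case we also claim that
\begin{equation}\label{eq:tangent2}
|v_1'(z_1)-v_2'(z_2)|\,(\omega^k+|z_2|)\le C\delta A .
\end{equation}

If $|z_2|\le8A$, all three bounds follow by applying \eqref{eq:wave} to $v_1$ and $v_2$ separately. If $|z_2|>8A$, the segment $[z_2,z_1]$ lies in one half of $S_k$. On it, $|w|$ is comparable to $|z_2|$ and $|\im w|\le2\sigma_k|w|$. Hence $|v_1''|\le C\delta/|z_2|$ and $|\im v_1'|\le C\delta\sigma_k$ there. Write
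\[
v_1(z_1)-v_2(z_2)=(z_1-z_2)\int_0^1v_1'\big(z_2+\lambda(z_1-z_2)\big)\,d\lambda+(v_1-v_2)(z_2).
\]
The first term satisfies \eqref{eq:tangent}, because $|\im(z_1-z_2)|\le C\sigma_kA$. The second is $O(d_k)$, and its imaginary part is $O(|\im z_2|\,d_k'/|z_2|)=O(\sigma_kd_k')$. Similarly, $|v_1'(z_1)-v_2'(z_2)|\le C(\delta A+d_k')/|z_2|$. The claims now follow from \eqref{eq:d} and \eqref{eq:dp}.

By \eqref{eq:tangent}, the number $w=\theta\cdot(z+\lambda V_k(z))$ satisfies $|\im w|\le(1+C\delta)\sigma_k(\omega^k+|\re w|)$. By \eqref{eq:shrink}, it lies in $S_{k-1}$. Together with \eqref{eq:d}, this proves (I3), and \eqref{eq:update} extends $r_k$ holomorphically to $D_k$.

The gradient of $U_k-U_{k-1}\circ F_k$ is $O(\delta)$ by \eqref{eq:wave}. For $j\not\equiv k$,
\[
\theta\cdot\nabla(U_{k-1}\circ F_k)=(1+v_1'(z_1))\,(\theta\cdot\nabla U_{k-1})\circ F_k+\frac{v_1'(z_1)-v_2'(z_2)}{\sqrt2}\,(\partial_2U_{k-1})\circ F_k .
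\]
For $j\equiv k$ only a term of the first kind occurs. By (I2) at index $k-1$, \eqref{eq:tangent} and \eqref{eq:tangent2}, we get $|\theta\cdot\nabla U_k|\le(1+C\delta)\,2\omega^{k-1}A$. This proves (I2).

\paragraph{Step 6: proof of (I1).}
Given $z^k\in D_k$, put $z^{i-1}=F_i(z^i)\in D_{i-1}$ and $B_i=\sum_{j\equiv i}b_i(\theta_j\cdot z^i)$. Fix $j$ and let $a_i=2^{-i/2}(\omega^i+|\theta_j\cdot z^i|)$. By \eqref{eq:tangent},
\[
a_{i-1}\ge\sqrt2\,\omega^{-1}(1-C\delta)\,a_i\ge1.3\,a_i .
\]
Since $2^{-i/2}\omega^i\le1$, we also have $b_i(\theta_j\cdot z^i)\le C\min(a_i^{1/4},a_i^{-1/4})$. Hence $\sum_{i\le k}B_i\le C$, uniformly in $k$ and $z^k$.

By \eqref{eq:wave}, both $|V_i(z^i)|$ and $|\nabla\ell_i(z^i)|$ are at most $C\delta B_i\br{z^i}$, and the Jacobian of $V_i$ at $z^i$ has norm at most $C\delta B_i$. By \eqref{eq:update}, the numbers $Y_i=|\nabla r_i(z^i)|/\br{z^i}$ satisfy
\[
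Y_i\le(1+C\delta B_i)Y_{i-1}+C\delta B_i,\qquad Y_0\le Ct .
\]
So $Y_k\le C\delta\le\ep$. This completes the induction.

\subsection{Completion of the proof}

Equations \eqref{eq:bulk} and \eqref{eq:decay} give $\|r_k-r_{k-1}\|\le Ct2^{-k/3}$ and $\|r_k-(I-\sP_k)r_{k-1}\|\le C\ep t2^{-k/3}$. The operators $I-\sP_k$ are contractions, so summing gives the first two assertions.

On $\R^2$ we have both $|r_k|\le Ct\br x^3$ and $|r_k|\le C\ep\br x^2$. Hence $\log\E e^{r_k}=\frac12\|r_k\|^2+O(t^3)$, which gives the third assertion. For any frame $R$, the function $G=\sP^Rr_k$ obeys the same two bounds. Replacing $\gamma$ by the product law proportional to $e^G\gamma$ lowers the divergence from $p^{(k)}$ by
\[
\frac{\E[(r_k-G)e^G]}{\E e^G}+\log\E e^G=\tfrac12\|G\|^2+O(t^3),
\]
where we used $\E[(r_k-G)(1+G)]=0$. This gives the last assertion.\qed

\section{Proofs for Section~\ref{sec:pca}}\label{app:pca}

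\subsection{Analytic dependence on the target}

\begin{lem}\label{lem:an}
Fix the first frame. Let $r_0$ depend affinely on a parameter $a\in\R^n$, with values in $\B$, and suppose that $\|r_0(a_*)\|_\B<t_0$. For each $k$, the functions $r_k(a,z)$ and $V_k(a,z)$ of the alternating scheme extend holomorphically to $a$ near $a_*$ and $z$ in a tube around $\R^2$. They have polynomial growth in $z$, uniformly in $a$.
\end{lem}
\begin{proof}
Use Appendix~\ref{app:lin} with $t=t_0$. We add to the induction the statement $|r_k(a,z)-r_k(a_*,z)|\le C_k\br z$, which is clear for $k=0$.

Assume the statements for $k-1$. After shrinking the domains, Cauchy's estimate bounds this difference and its $z$-gradient by $C_k|a-a_*|\br z$. Thus $|\nabla r_{k-1}(a,z)|\le2\ep\br z$ for $a$ near $a_*$ and $|\im z|<\tau$, for some $\tau\le1$.

Let $v^*$ be the displacements of step $k$ at $a_*$. Consider holomorphic pairs $v$ on $|\im w|<\tau/8$, not necessarily real, with $|v_j(0)|+\sup|v_j'|\le C_3\ep$ and $[v_j-v_j^*]_1\le\tau/8$. They form a complete metric space under $[\cdot]_1$, and the associated maps $F$ take values in $|\im z|<\tau$. Using real contours, define
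\[
\Phi_a(v)_j=\sS\big(P_j[r_{k-1}(a)\circ F]-\tfrac12v_j^2+\log(1+v_j')-v_j'\big).
\]
By \eqref{eq:stein}, $\Phi_a$ preserves the first constraint for a large absolute $C_3$, and it is $C\ep$-Lipschitz in $[\cdot]_1$. By \eqref{eq:update} and \eqref{eq:opt}, $\Phi_{a_*}(v^*)=v^*$, so $[\Phi_a(v^*)-v^*]_1\le C_k|a-a_*|$.

For $a$ near $a_*$, $\Phi_a$ is therefore a contraction of this space. Its iterates from $v^*$ are holomorphic in $a$, and so is their limit. For real $a$ the limit is real and solves the mean-field equation. The global optimality argument in Lemma~\ref{lem:step} identifies it as the MFVI step. Finally, \eqref{eq:update} and the bound on $[v-v^*]_1$ give the added statement for $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $M\le3$, $I_{\le M}$ is a trigonometric polynomial in the frame angle $\alpha$, of degree at most six and period $\pi/2$. So it has the form $A_0+A_1\cos4\alpha+A_2\sin4\alpha$. The coefficients $A_1,A_2$ are quadratic forms in the Hermite coefficients of $u$ of degree at most three, and they do not both vanish identically. On the dense open set $\mathcal O=\{(A_1,A_2)\ne0\}\subset\B$, the first frame is unique and depends continuously on $u$.

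Fix $u\in\mathcal O$ with $\|u\|_\B\le1$, and run the alternating scheme from this frame. In the coordinates of frame $k$, put
\[
c_k(t)=\E[r_k\,x_1x_2].
\]
By Lemma~\ref{lem:an}, $c_k$ is real analytic on $(-t_0,t_0)$. The additive function $\ell_k$ is orthogonal to $x_1x_2$, so
\[
c_k(t)=\E[r_{k-1}x_1x_2]+\E[(r_{k-1}\circ F_k-r_{k-1})x_1x_2].
\]
The first term is linear in $t$ when $k=1$. It vanishes when $k\ge2$, because $x_1x_2$ is additive in frame $k-1$. By Theorem~\ref{thm:lin} and \eqref{eq:linstep}, the $t$-derivatives at $0$ of $r_{k-1}$ and of the displacements are $u_{k-1}$ and $\dot v_i=\sS\,\E[u_{k-1}\mid x_i]$. The coefficient of $t^2$ in $c_k$ is therefore
\[
Q_k(u)=\sum_{i=1}^2\E\big[x_1x_2\,\dot v_i(x_i)\,\partial_iu_{k-1}\big].
\]
For a fixed first frame, $Q_k$ is a continuous quadratic form on mean-zero $H^1(\gamma)$, because
\begin{equation}\label{eq:L2}
\|xv-v'\|^2=\|v\|^2+\|v'\|^2,\qquad\|xv\|\le2\|xv-v'\| .
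\end{equation}

We show that $Q_k$ is not identically zero in Hermite degree five. Suppose $u$ has pure degree five and that, in frame $k$, the symbol of $u_{k-1}$ is
\[
a_1z_1^5+b_1z_1^4z_2+\dots+b_2z_1z_2^4+a_2z_2^5 .
\]
Then $\dot v_i=a_i\He_4$. From $x\He_4=\He_5+4\He_3$ we get $Q_k(u)=96(a_1b_1+a_2b_2)$.

We can arrange that $(a_1,a_2)\ne0$. This is clear for $k=1$. For $k\ge2$, let $u$ have symbol $z_1^4z_2$ in frame $1$. Then $\sP_1u=0$, $\sP_2u\neq0$, and $\sP_ku_{k-1}=\pm\sP_k\cdots\sP_2u$. This is nonzero, since a nonzero form $a_1z_1^5+a_2z_2^5$ cannot vanish on both diagonals.

Now add to $u$ the function whose symbol in frame $k$ is $z_1z_2(z_1^2-z_2^2)(\xi_1z_1+\xi_2z_2)$. It lies in the range of $\Pi$, so it is added unchanged to $u_{k-1}$. It fixes $(a_1,a_2)$ and shifts $(b_1,b_2)$ by $(\xi_1,-\xi_2)$. For a suitable $\xi$, both $Q_k(u)$ and $\Pi u$ are nonzero.

A dense subspace meets each closed subspace of finite codimension densely. Hence there is $\phi\in\B$, orthogonal to all polynomials of degree at most three, with $Q_k(\phi)\ne0$ and $\Pi\phi\ne0$. Adding $s\phi$ to an element $u$ of $\mathcal O$ does not change its first frame. Both $Q_k(u+s\phi)$ and $\|\Pi(u+s\phi)\|^2$ are nonzero polynomials in $s$. Thus
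\[
\{u\in\mathcal O:Q_k(u)\ne0,\ \Pi u\ne0\}
\]
is dense in $\B$. It is open because rotations act continuously on $H^1(\gamma)$. Let $\mathcal G_M$ be the intersection of these sets over $k\ge1$.

For $u\in\mathcal G_M$, each $c_k$ has at most countably many zeros. If $t$ avoids all of them, Proposition~\ref{prop:lock} shows by induction that the rule never ties and follows the alternating scheme. Theorem~\ref{thm:lin} and $u_k\to\Pi u$ give the limit. Some symbol of $\Pi u$ is nonzero and so vanishes in only finitely many directions. Hence $\int\|\sP^R\Pi u\|^2dR>0$, which gives the last assertion.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $\theta$ make the angle $\pi/8$ with the first axis, and let $R$ be its frame. For $m\ge3$ and $\kappa>0$, put
\[
u^\circ=\He_m(\theta\cdot x)/\sqrt{m!}+\kappa\He_2(x_1).
\]
Its PCA frame is the standard one. The normalized degree-$m$ Hermite polynomials in directions $\theta$ and $\theta'$ have inner product $(\theta\cdot\theta')^m$. So those along $\theta$, the two axes and the two diagonals are asymptotically orthonormal. As $m\to\infty$ and $\kappa\to0$, it follows that $\|\Pi u^\circ\|/\|u^\circ\|\to1$ and $\|(I-\sP^R)u^\circ\|/\|u^\circ\|\to0$.

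Choose $u\in\mathcal G_2$ close to $u^\circ$ in $L^2(\gamma)$, rescale it, and take a small admissible $t$. Apply Theorem~\ref{thm:main}, and Theorem~\ref{thm:lin} with first frame $R$ and $k=0,1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Choose $u\in\mathcal G_2$ with $\|u\|_\B\le1$ whose matrix $H$ has distinct nonzero eigenvalues $\lambda_1,\lambda_2$. Let $p$ be the product of $\lfloor d/2\rfloor$ factors $p_{t_i,u}$, with one more standard Gaussian coordinate if $d$ is odd. Take all $t_i\in(\tau/2,\tau)$, where $\tau$ is small and depends only on $u$ and $\eta$.

As long as the frames respect the blocks, MFVI separates over the factors and $H$ is block diagonal. Its spectrum on the planar blocks is $\{t_i\lambda_1,t_i\lambda_2\}_i$ initially and $\{\pm c_k(t_i)\}_i$ after step $k$. Each $c_k$ is analytic and nonconstant. For almost every $(t_i)$, these numbers are therefore distinct and nonzero at every step. By induction the frames respect the blocks forever, and each planar factor contributes at least $\tau^2\|\Pi u\|^2/16$ to the error.
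\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
Suppose that $r$ is $C^1$ with $|\nabla r|\le\Lambda$. In any frame an MFVI minimizer exists, by tightness and lower semicontinuity. Its marginals are $q_i\propto e^{g_i}\varphi$ with $g_i=\int r\,dq_{3-i}$, so $|g_i'|\le\Lambda$.

Let $h$ be the Gaussian hazard rate. The hazard rate of $q_i$ at $y$ lies between $h(y-\Lambda)$ and $h(y+\Lambda)$. Hence the increasing map $f_i$ from $\varphi$ to $q_i$ satisfies $|f_i(x)-x|\le\Lambda$, and $f_i'(x)\le h(x)/h(x-2\Lambda)\le C_\Lambda$ for $x\ge0$. The case $x\le0$ is symmetric. So the next log-ratio $(r-g_1-g_2)\circ F+\mathrm{const}$ has gradient bounded in terms of $\Lambda$. Every step thus has a deterministic gradient bound, whatever frames are used.

Now let a sequence of log-ratios with such a bound converge locally in $C^1$ to $r_{k-1}$, and let their frames converge to frame $k$. The minimizers have uniformly Gaussian tails. Each of their limit points minimizes the limiting problem, whose minimizer is unique. Thus the functions $g_i$, the maps $f_i$ and the updated log-ratios converge locally in $C^1$. The matrix $H$ and the KL error are continuous under this convergence.

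By Chebyshev's inequality, the Monte Carlo error in $H$ tends to zero in probability at each step. The limiting matrices have simple spectrum, so the frames converge too. By induction, the error at each fixed depth converges in probability to that of the exact iteration, which is at least $L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:trunc}}\label{app:trunc}

Theorem~\ref{thm:main} covers $M\le3$, so let $M\ge4$. Call a function \emph{symmetric} if it is invariant under sign changes and the exchange of coordinates. This notion is the same in both frames. By uniqueness of the MFVI steps, the alternating scheme preserves symmetry.

\paragraph{The target.}
Let $\psi_k=\He_4(x_1)+\He_4(x_2)$ in the coordinates of frame $k$. Let $u_*$ have symbol $(z_1z_2(z_1^2-z_2^2))^{2n}$, where $8n>M$, and put
\[
u^\circ=\psi_1-\tfrac12\psi_2+u_* .
\]
Let $\mathcal W$ be the space, possibly zero, of symmetric polynomials of degree at most $M$ in the range of $\Pi$. Fix a small $\kappa>0$, depending on $M$. By density and averaging over the symmetries, choose a symmetric $\hat u\in\B$ with $\|\hat u-u^\circ\|\le\kappa/4$. Choose also a linear map $J$ from $\mathcal W$ to the symmetric elements of $\B$ with $\|Jy-y\|\le\|y\|/4$.

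For $y\in\mathcal W$ with $\|y\|\le\kappa$, run the alternating scheme from $r_0=t(\hat u+Jy)$. We take $t$ so small that the target is $\eta$-conditioned and Appendix~\ref{app:lin} applies, after normalization, with $\ep\le\kappa$. Let $\Psi(y)$ be the part of $r_\infty/t$ of degree at most $M$. By \eqref{eq:opt}, $\Psi(y)\in\mathcal W$.

The map $\Psi$ is continuous, by Lemma~\ref{lem:an} and the uniform convergence of $r_k$. By Theorem~\ref{thm:lin}, $\|\Psi(y)-y\|\le\kappa/2+o(1)\le\kappa$ for small $t$, uniformly in $y$. Brouwer's theorem applied to $y\mapsto y-\Psi(y)$ gives $y$ with $\Psi(y)=0$. Fix this target.

Since $\Pi(\hat u+Jy)=u_*+O(\kappa)$, Theorem~\ref{thm:lin} gives both positivity assertions for the alternating scheme when $\kappa$ and then $t$ are small. It remains to show that the degree-$M$ rule follows this scheme without ties.

\paragraph{The dominant quartic.}
Errors are now measured in $L^2(\gamma)$. For step $k$, put $h=\sum_i(x_iv_i-v_i')$. By \eqref{eq:update}, (I1) and \eqref{eq:L2}, $\|r_k-r_{k-1}+h\|\le C\ep\|h\|$. Applying $\sP_k$ gives $\|h-G_k\|\le C\ep\|h\|$, where $G_k=\sP_kr_{k-1}$. Hence
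\begin{equation}\label{eq:rel}
r_{k-1}-r_k=G_k+O(\kappa\|G_k\|),\qquad G_{k+1}=-\sP_{k+1}G_k+O(\kappa\|G_k\|),
\end{equation}
where the second identity holds for $k\ge2$.

For even $m$, the operator $\sP_{k+1}$ maps $\He_m(x_1)+\He_m(x_2)$ in frame $k$ to $2^{1-m/2}$ times the same function in frame $k+1$. In particular,
\[
G_1=t\big(\tfrac34\psi_1+O(\kappa)\big),\qquad G_2=t\big(-\tfrac38\psi_2+O(\kappa)\big).
\]
Write $G_k=a_k\psi_k+G_k^\perp$ with $G_k^\perp$ orthogonal to $\psi_k$. For $k\ge2$, $G_k$ is symmetric and orthogonal to $|x|^2-2$, so $G_k^\perp$ has only even degrees $m\ge6$. Then \eqref{eq:rel} gives
\[
a_{k+1}=-\tfrac12a_k+O(\kappa\|G_k\|),\qquad\|G_{k+1}^\perp\|\le\tfrac14\|G_k^\perp\|+C\kappa\|G_k\| .
\]
By induction, for all $k\ge1$ we have $a_k\ne0$, $\|G_k^\perp\|\le C\kappa|a_k|$ and $a_{k+1}/a_k=-\frac12+O(\kappa)$. Summing the first identity in \eqref{eq:rel} gives
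\[
r_{k-1}-r_\infty=a_k\big(\tfrac43\psi_k-\tfrac23\psi_{k+1}+O(\kappa)\big).
\]

\paragraph{The choice of frame.}
In frame $k$, the symbol of $\frac43\psi_k-\frac23\psi_{k+1}$ is $(z_1^2-z_2^2)^2$. By construction, $r_\infty$ has no component of degree at most $M$. For the target $p^{(k-1)}$ and the frame at angle $\alpha$ to frame $k$, we therefore have
\[
I_{\le M}(\alpha)=a_k^2\big(192\cos^42\alpha+O_M(\kappa)\big).
\]
The error is a trigonometric polynomial of degree at most $2M$, so the bound holds in $C^2$, uniformly in $k$. For small $\kappa$, every maximizer lies, modulo $\pi/2$, in an interval about $0$ on which $I_{\le M}$ is strictly concave. By symmetry, $I_{\le M}$ is even in $\alpha$. Its unique maximizing frame is thus $\alpha=0$, which is frame $k$.\qed

\begin{thebibliography}{99}
\bibitem{Arnold} V.~I. Arnold. Proof of a theorem of A.~N. Kolmogorov on the invariance of quasi-periodic motions under small perturbations of the Hamiltonian. \emph{Russian Mathematical Surveys}, 18(5):9--36, 1963.
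\bibitem{BV} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 14(3):331--352, 2005.
\bibitem{CG} S.~Chen and R.~Gopinath. Gaussianization. \emph{Advances in Neural Information Processing Systems}, 13, 2000.
\bibitem{CL} Y.~Chen and S.~Liu. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732, version of July 2026.
\bibitem{Dr} F.~Draxler, L.~K\"uhmichel, A.~Rousselot, J.~M\"uller, C.~Schn\"orr, and U.~K\"othe. On the convergence rate of Gaussianization with random rotations. \emph{International Conference on Machine Learning}, 2023. arXiv:2306.13520.
\bibitem{HS} C.~Hamaker and D.~C. Solmon. The angles between the null spaces of X rays. \emph{Journal of Mathematical Analysis and Applications}, 62:1--23, 1978.
\bibitem{Lacker} D.~Lacker. Independent projections of diffusions: Gradient flows for variational inference and optimal mean field approximations. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 62:638--666, 2026.
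\bibitem{LCM} V.~Laparra, G.~Camps-Valls, and J.~Malo. Iterative Gaussianization: from ICA to random rotations. \emph{IEEE Transactions on Neural Networks}, 22(4):537--549, 2011.
\bibitem{SWG} S.~Sheng, B.~Wu, and A.~Gonz\'alez-Sanz. Mode collapse of mean-field variational inference. arXiv:2510.17063, 2025.
\bibitem{SSW} K.~T. Smith, D.~C. Solmon, and S.~L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bulletin of the American Mathematical Society}, 83:1227--1270, 1977.
\bibitem{Stein} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem{TBN} G.~Thurin, C.~Boyer, and K.~Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.
\bibitem{vN} J.~von Neumann. \emph{Functional Operators, Volume II: The Geometry of Orthogonal Spaces}. Princeton University Press, 1950.
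\end{thebibliography}
\end{document}
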